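# Optimal Wireless Control with Large Fleets of Mobile Agents: A Convexity Dichotomy under Additive Shadowing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mobile agents in a factory shadow the wireless links of its control loops. Routing them at least average cost, while every loop keeps a prescribed Lyapunov decay rate, is a minimum-mean cycle problem. For $n$ agents with $\kappa$ cells each, however, the graph has $\kappa^n$ vertices. This paper determines when that growth can be avoided. The agents are assumed to have separate motion constraints and costs, to be able to wait at their initial cells, and to affect the $q$ links through the average of their attenuation vectors. The wireless system is then described by one fixed function $\phi$, the power spent at a given shadowing level, on which mild continuity and computability conditions are imposed. If $\phi$ is convex, a polynomial-time algorithm achieves accuracy $O(\sqrt q\,\kappa^{3/2}/n)$ in both cost and shadowing tolerance. If some shadowing level is also infeasible, improving this by more than a factor of order $\ln\kappa$ is NP-hard. For every nonconvex $\phi$, some constant accuracy is unattainable in polynomial time, even when $n$ exceeds any fixed power of $\kappa$, unless $\mathrm{NP}\subseteq\mathrm{DTIME}(N^{O(\log\log N)})$. A pre-designed transmission policy can fall on the hard side already for one Rayleigh link. In contrast, joint design of transmission and motion gives a convex $\phi$ on every collision channel with independent log-concave fading and log-concave decoding curves.

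## 1. Introduction

### 1.1 Background and motivation

In the Industrial Internet of Things, a multiloop wireless control system (WCS) often shares its workspace with a mobile agent system (MAS). The agents obstruct the links, so their routes affect both control performance and transmit power.

Wang, Li, Zhu, Chen and Guan [1] formulate the resulting infinite-horizon problem for a pre-designed transmission policy. They solve it exactly by finding a minimum-mean cycle among the joint positions of the agents. They leave the joint design of transmission and motion for future work.

The number of joint positions is exponential in the size of the fleet. For a general channel model this is unavoidable, because the table of delivery probabilities is itself that large. When attenuations add in decibels, the problem has a short description. One can then ask which wireless systems allow a large fleet to be routed efficiently, and how accurately.

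### 1.2 Related work

Transmission and motion were co-designed for a single loop in [2], with the environment given as an explicit Markov decision process. For shared channels without mobile agents, Gatsis, Ribeiro and Pappas [3] obtain optimal threshold access policies. Log-concavity of fading in logarithmic variables is used for power control in [4]. Section 3.3 builds on both ideas.

Nilsson and Ozay [5] treat constraints that count agents at every step of an infinite horizon. Their agents are nearly identical or fall into a few classes. They assign agents to cycles and round a linear relaxation, and Section 3 follows that outline for agents that may all differ. Zhang, Hong and Wang [6] obtain an $O(1/\sqrt n)$ optimality gap for fully heterogeneous, stochastic, weakly coupled agents. They need a mixing condition and an action that uses no resource. Here periodic routes do not mix, and an agent cannot switch off its shadow.

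That aggregation nearly convexifies a static problem is classical [7]. Finite-horizon control with a convex aggregate cost is studied in [8]. Exact control of weakly coupled systems is PSPACE-hard [9], but this does not exclude good approximation for large fleets. We know of no earlier classification of aggregate costs by approximability in the present setting.

### 1.3 Contributions

The following results hold under Assumptions A1–A3 of Section 2. The first two concern a fixed channel cost satisfying Definition 1.

- **A dichotomy.** Unless $\mathrm{NP}\subseteq\mathrm{DTIME}(N^{O(\log\log N)})$, large fleets can be routed to any fixed accuracy in polynomial time if and only if the channel cost is convex. The main step shows that any nonconvexity rewards agents for acting in unison, and that even approximate unison is hard to arrange.
- **The attainable accuracy.** In the convex case it is $\kappa^{3/2}/n$ up to a factor of order $\ln\kappa$, provided some shadowing level is infeasible, $n\ge\kappa^2$ is a fixed power of $\kappa$, and $\mathrm P\ne\mathrm{NP}$.
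- **Joint design.** For collision channels with independent log-concave fading and log-concave decoding curves, the joint design problem of [1] is solved approximately by one convex program with $O(n\kappa^2+q)$ variables and a polynomial-time rounding step. All Lyapunov requirements hold exactly, at the price of an explicit power margin. Fixing the transmission policy in advance can instead make the problem hard.

Section 2 gives the model and the main theorem. Section 3 constructs the controllers, and Section 4 proves the lower bounds. Section 5 contains an example, and Section 6 concludes. Throughout, $\|\cdot\|$ is the maximum norm, distances between binary words are Hamming distances, and $\mathrm{DTIME}(t(N))$ is deterministic time $t(N)$ on inputs of length $N$.

## 2. System model and problem formulation

### 2.1 Multiloop WCS

There are $q$ plants. In slot $l$, plant $i$ evolves with a closed-loop matrix if its packet is delivered and with an open-loop matrix otherwise. The MAS moves once every $\tau$ slots, and $k=\lfloor l/\tau\rfloor$ counts its steps.

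After a finite transient, a given quadratic Lyapunov function of each plant must contract in conditional expectation at a given rate, up to a noise term. In [1, Section 3] this requirement is expressed through the delivery probabilities $\bar\lambda_i$ as

$$\bar\lambda_i\ge s_i,\qquad i=1,\dots,q,\tag{1}$$

at all sufficiently late steps. We take (1), with given $s_i\in(0,1)$, as the specification.

### 2.2 Mobile agents

Let $\alpha_j(k)$ be the cell of agent $j$. In the finite-field model of [1] the input enters additively, so a sequence of joint positions determines the inputs. We therefore work with paths.

**A1.** Agent $j\in\{1,\dots,n\}$ moves along the edges of its own directed graph $G_j$, which has at most $\kappa$ cells, $\kappa\ge2$. A move $(c,c')$ costs $g_j(c,c')/n\ge0$.

**A2.** The initial cell of each agent, called its *depot*, has a self-loop.

Cells unreachable from the depot are deleted. A *plan* consists of one infinite path for each agent, starting at its depot.

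### 2.3 State-dependent fading channel model

**A3.** Each cell $c$ of $G_j$ has an attenuation vector $\sigma_j(c)\in[0,1]^q$. The channel depends on the agents only through

$$S(k)=\frac1n\sum_{j=1}^n\sigma_j(\alpha_j(k)).$$

The *channel cost* $\phi(S)\in[0,\infty]$ is the expected transmit power per slot at shadowing level $S$. It equals $\infty$ if (1) fails or $S\notin[0,1]^q$. For a pre-designed policy, $\phi$ is the power of that policy. For joint design, it is the infimum over policies. Put $\Omega=\{S:\phi(S)<\infty\}$.

**Definition 1.** The cost $\phi$ is *regular* if $\Omega$ is nonempty and equals the closure of its interior, and $\phi$ is continuous on $\Omega$. It is *computable* if, in time polynomial in $m$, one can list a set of rational points within Hausdorff distance $1/m$ of $\{(S,\phi(S)):S\in\Omega\}$.

### 2.4 Problem formulation

For $\varepsilon\ge0$, let $\phi_\varepsilon(S)=\inf\{\phi(S'):\|S'-S\|\le\varepsilon\}$. For a plan, define

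$$J_\varepsilon=\limsup_{K\to\infty}\frac1K\sum_{k<K}\Big[\phi_\varepsilon(S(k))+\frac1n\sum_j g_j(\alpha_j(k),\alpha_j(k+1))\Big].$$

If only finitely many terms are infinite, they are dropped. Otherwise $J_\varepsilon=\infty$. Under A1–A3, the problem of [1] is to minimize $J_0$. Its optimal value is denoted by $J^*$.

**Definition 2.** A plan has *accuracy* $\varepsilon$ if $J_\varepsilon\le J^*+\varepsilon$.

The function $\phi$, and hence $q$, is fixed. The input lists the agents, with rational data. An algorithm returns each path as a finite prefix followed by a repeated closed walk.

**Theorem 1.** *Assume A1–A3, and let $\phi$ be regular.*

*(i) If $\phi$ is convex and computable, a deterministic polynomial-time algorithm achieves accuracy $C\sqrt q\,\kappa^{3/2}/n$, where $C$ is an absolute constant.*

*(ii) If $\phi$ is convex and computable and $\Omega\ne[0,1]^q$, there is $c>0$ with the following property. For each integer $r\ge2$, no polynomial-time algorithm achieves accuracy $c\,\kappa^{3/2}/(n\ln\kappa)$ on all instances with $n=\kappa^r$, unless $\mathrm P=\mathrm{NP}$.*

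*(iii) If $\phi$ is not convex, there is $\varepsilon>0$ with the following property. For each integer $r\ge1$, no polynomial-time algorithm achieves accuracy $\varepsilon$ on all instances with $n\ge\kappa^r$, unless $\mathrm{NP}\subseteq\mathrm{DTIME}(N^{O(\log\log N)})$.*

The proofs of (ii) and (iii) also show that it is hard to distinguish $J^*\le v$ from the case in which every plan has $J_\varepsilon>v+\varepsilon$, at the stated accuracies. The difficulty therefore does not come from the output format.

## 3. Controller design for convex channel costs

### 3.1 Relaxation to flows

A *flow* $f=(f_1,\dots,f_n)$ assigns to each agent a probability distribution on the edges of $G_j$, with equal inflow and outflow at every cell. Flows form a polytope in at most $n\kappa^2$ variables. Put

$$\bar S(f)=\frac1n\sum_{j,c,c'}f_j(c,c')\sigma_j(c),\qquad \bar g(f)=\frac1n\sum_{j,c,c'}f_j(c,c')g_j(c,c'),$$

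and $\Lambda(f)=\phi(\bar S(f))+\bar g(f)$.

**Lemma 1.** *If $\phi$ is convex and $J^*<\infty$, some rational flow satisfies $\Lambda(f)\le J^*$.*

**Proof.** A plan of finite cost is eventually a walk in the finite graph of reachable joint positions with $S\in\Omega$. Every finite part of this walk splits into simple cycles and a remainder of bounded length. As in [1, Section 4], $J^*$ is therefore the mean cost of a minimum-mean cycle in that graph. Let $f_j$ be the edge frequencies of agent $j$ on this cycle. Then $\bar g(f)$ is its mean motion cost, and Jensen's inequality bounds $\phi(\bar S(f))$ by its mean channel cost. □

### 3.2 Construction of routes

A flow controls only the time average of $S(k)$, whereas (1) concerns every late step. To pass from one to the other we use Spencer's theorem [10], in the deterministic form of [11]:

> Given at most $m$ rational vectors in $[-1,1]^m$, one can find in polynomial time signs for which the signed sum has norm at most $C_0\sqrt m$, where $C_0$ is absolute.

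The vector estimate in the next lemma is known [12]. We include a proof, by the binary rounding method of [13], because the cost must be controlled too.

**Lemma 2.** *Suppose each agent $j$ has finitely many options $o$, with rational vectors $v_{j,o}\in[0,1]^m$, costs $c_{j,o}$ and probabilities $p_{j,o}$ summing to one. In polynomial time one can choose options $o_j$ such that, with $C_1=C_0+1$,*

$$\Big\|\sum_jv_{j,o_j}-\sum_{j,o}p_{j,o}v_{j,o}\Big\|\le C_1\sqrt m,\qquad \sum_jc_{j,o_j}\le\sum_{j,o}p_{j,o}c_{j,o}.$$

**Proof.** Minimize the expected cost while keeping the expected vector sum fixed, and take a basic optimal solution. The number of its positive entries exceeds the number of agents by at most $m$. Hence at most $2m$ entries lie strictly between $0$ and $1$.

Let $B=\lceil\log_2(2m)\rceil$. For each agent, round all entries down to multiples of $2^{-B}$ and give the removed mass to the cheapest option in the support. The vector sum changes by at most $1$, and the cost does not increase.

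Now take $b=B,B-1,\dots,1$ in turn. Each agent has an even number of entries that are odd multiples of $2^{-b}$. Pair them within agents, obtaining at most $m$ pairs. Apply Spencer's theorem to the differences of the paired vectors, and move mass $2^{-b}$ within each pair according to its sign. If this would increase the cost, reverse all the signs.

All entries become nonnegative multiples of $2^{-b+1}$, and the vector sum changes by at most $2^{-b}C_0\sqrt m$. At the end the entries are integers, and the total error is at most $1+C_0\sqrt m$. □

**Algorithm 1: Construction of a plan from a rational flow $f$**

1. Write each $f_j$ as a convex combination of at most $\kappa^2$ uniform distributions on simple cycles.
2. Choose one cycle per agent by Lemma 2. The vector and cost of a cycle are its mean attenuation and mean cost.
3. For each $\ell=2,\dots,\kappa$, apply Lemma 2 to the agents whose cycle has length $\ell$. The options are the $\ell$ phases, with equal probabilities and zero costs. The vector of a phase lists the agent's attenuations at times $0,\dots,\ell-1$ modulo $\ell$, so $m=q\ell$.
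4. Let each agent wait at its depot and then follow a shortest path to its cycle, arriving in the chosen phase.

**Theorem 2.** *Put $\Delta=C_1\sqrt q\,\kappa^{3/2}/n$. Under A1–A3, Algorithm 1 runs in polynomial time, also when $q$ is part of the input. Its plan has average motion cost at most $\bar g(f)$, and*

$$\|S(k)-\bar S(f)\|\le\Delta\qquad\text{for all }k\ge2\kappa.$$

**Proof.** Step 1 is the usual cycle decomposition, in which each subtraction removes an edge from the support. Step 2 does not increase the cost. It changes the sum of the mean attenuations by at most $C_1\sqrt q$.

With a uniformly random phase, an agent's expected attenuation at any time is its cycle mean. After Step 3, the total attenuation of the agents with cycle length $\ell$ is therefore always within $C_1\sqrt{q\ell}$ of its mean. Cycles of length one contribute no error. Adding the errors gives

$$n\|S(k)-\bar S(f)\|\le C_1\sqrt q\,\Big(1+\sum_{\ell=2}^\kappa\sqrt\ell\Big)\le C_1\sqrt q\,\kappa^{3/2}.$$

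In Step 4, waiting and travelling each take fewer than $\kappa$ steps. □

**Proof of Theorem 1(i).** List points $(S^h,v^h)$ within Hausdorff distance $1/n$ of the graph of $\phi$. Over flows $f$ and probability vectors $\omega$, solve the linear program

$$\min\ \sum_h\omega_hv^h+\bar g(f)\qquad\text{s.t.}\qquad\Big\|\bar S(f)-\sum_h\omega_hS^h\Big\|\le\frac1n.$$

If it is infeasible, Lemma 1 gives $J^*=\infty$, and any plan will do. Otherwise Lemma 1 shows that its value $V$ is at most $J^*+1/n$.

Replace each listed point by a point of the graph within distance $1/n$, and average with the optimal weights. Convexity gives a point $S'$ with

$$\|S'-\bar S(f)\|\le2/n,\qquad \phi(S')+\bar g(f)\le V+1/n.$$

By Theorem 2, the plan built from $f$ has $J_{\Delta+2/n}\le J^*+2/n$. Take $C=C_1+2$. □

A strictly feasible flow removes the tolerance in the constraints.

**Corollary 1.** *Let $\phi$ be convex, and let $f,f^\circ$ be rational flows. Suppose that $R>0$ and that $\phi(S)+\bar g(f^\circ)\le B$ whenever $\|S-\bar S(f^\circ)\|\le R$. For rational $t\in[\Delta/R,1)$, the plan built from $(1-t)f+tf^\circ$ satisfies $J_0\le(1-t)\Lambda(f)+tB$.*

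**Proof.** For $k\ge2\kappa$ we have $S(k)=(1-t)\bar S(f)+tS'$ with $\|S'-\bar S(f^\circ)\|\le\Delta/t\le R$. Apply convexity. □

### 3.3 Joint design of transmission and motion

Consider the collision channel of [1, 3]. The logarithmic gain of link $i$ is

$$\gamma_i(l)=\zeta_i(l)-\beta S_i(k),$$

so one agent attenuates a link by at most $\beta/n$. The variables $\zeta_i(l)$ are independent.

Assume that $H_i(z)=\mathbb P\{\zeta_i(l)\ge z\}$ is a log-concave decreasing bijection from $\mathbb R$ onto $(0,1)$. This covers Rayleigh, Nakagami and log-normal fading, whose logarithmic gains have log-concave densities [4].

Sensor $i$ observes $\gamma_i$ and transmits with probability $h_i(\gamma_i)$, at power $\mu_i>0$. There may be a peak limit $\mu_i\le\bar\mu_i$. A packet that does not collide is decoded with probability $\psi_i(\gamma_i+\ln\mu_i)$, where $\psi_i$ is nondecreasing and log-concave. The signal-to-noise threshold of [1] is one such curve. With $a_i=\mathbb E h_i(\gamma_i)$, the power is $\sum_i\mu_ia_i$, and

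$$\bar\lambda_i=\mathbb E\big[h_i(\gamma_i)\psi_i(\gamma_i+\ln\mu_i)\big]\prod_{i'\ne i}(1-a_{i'}).$$

In joint design, the pairs $(h_i,\mu_i)$ may depend on time and on the positions of all agents. Denote the corresponding channel cost by $\phi^{\rm co}$. Put $\chi_i(w)=H_i^{-1}(e^w)$ for $w<0$ and $\chi_i(0)=-\infty$, and define

$$D_i(\nu,y)=\int_0^\infty e^{\nu-t}\,\psi_i\big(\chi_i(\nu-t)+y\big)\,dt,\qquad\nu\le0.$$

Consider the following program over flows $f$ and numbers $\nu_i\le0$, $m_i\le\ln\bar\mu_i$:

$$\min\ \sum_ie^{\nu_i+m_i}+\bar g(f)\quad\text{s.t.}\quad D_i\big(\nu_i,m_i-\beta\bar S_i(f)\big)\prod_{i'\ne i}(1-e^{\nu_{i'}})\ge s_i\ \ \text{for all }i.\tag{2}$$

**Theorem 3.** *For this channel model, $\phi^{\rm co}$ is convex, and (2) is a convex program whose infimum is at most the optimal joint design cost.*

*Take a feasible point of (2) with rational $f$ and value $V$, and route the agents by Algorithm 1. Let sensor $i$ transmit, at power $e^{m_i+\beta\Delta}$, exactly when*

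$$\gamma_i(l)+\beta S_i(k)\ge\chi_i(\nu_i).$$

*Then (1) holds for all $k\ge2\kappa$, and the average cost is at most $e^{\beta\Delta}V$. Peak limits, if present, are exceeded by a factor of at most $e^{\beta\Delta}$.*

**Proof.** Fix $S$. Since $s_i>0$, a feasible policy has $a_i>0$. Among policies with given $a_i$ and $\mu_i$, transmitting when $H_i(\zeta_i)\le a_i$ maximizes $\mathbb E[h_i\psi_i]$, because $\psi_i$ is nondecreasing. This replacement affects neither the power nor the other links.

The variable $H_i(\zeta_i)$ is uniform on $(0,1)$. With $\nu_i=\ln a_i$ and $m_i=\ln\mu_i$, the maximum is therefore

$$\int_0^{a_i}\psi_i\big(H_i^{-1}(p)+m_i-\beta S_i\big)\,dp=D_i(\nu_i,m_i-\beta S_i).$$

The function $\chi_i$ is the inverse of the decreasing concave function $\ln H_i$, so it is concave. Since $\psi_i$ is nondecreasing and log-concave, the integrand defining $D_i$ is jointly log-concave in $(\nu,y,t)$ for $\nu\le0<t$. Prékopa's theorem [14] states that integrating out a variable preserves log-concavity. Thus $D_i$ is log-concave.

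The function $1-e^\nu$ is log-concave as well. Hence (1) defines a convex set of triples $(S,\nu,m)$, and the power $\sum_ie^{\nu_i+m_i}$ is convex on it. It follows that (2) is a convex program, and partial minimization shows that $\phi^{\rm co}$ is convex. Lemma 1 bounds the infimum of (2).

Under the stated policy, sensor $i$ transmits with probability $e^{\nu_i}$ in every slot. Theorem 2 gives

$$m_i+\beta\Delta-\beta S_i(k)\ge m_i-\beta\bar S_i(f),\qquad k\ge2\kappa.$$

Since $D_i$ is nondecreasing in its second argument, (1) follows. The power is $e^{\beta\Delta}\sum_ie^{\nu_i+m_i}$, and the motion cost is at most $\bar g(f)$. □

To run this policy, a sensor needs only the gain and the current shadowing level of its own link.

## 4. Limits of efficient controller design

Both reductions start from the following form of the PCP theorem [15]. Consider formulas with $M$ clauses, each a disjunction of three literals on distinct variables, in which every variable occurs five times. There is a constant $\delta\in(0,1)$ for which it is NP-hard to distinguish satisfiable formulas from *far* ones. A formula is far if every assignment violates at least $\delta M$ clauses. We may assume that $M$ is large.

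### 4.1 The attainable accuracy in the convex case

We encode an inconsistency in the formula as an oscillation that no choice of phases can cancel. Oscillations with different prime periods must eventually peak together.

**Proof of Theorem 1(ii).**

*Step 1: a direction leaving $\Omega$.* Fix rational points $b^0$ in the interior of $\Omega$ and $b^1\in[0,1]^q\setminus\Omega$. Put $b(\theta)=(1-\theta)b^0+\theta b^1$. Let $\theta^*\in(0,1)$ be the largest $\theta$ with $b(\theta)\in\Omega$. A supporting hyperplane at $b(\theta^*)$ gives $c_1>0$ such that

$$\operatorname{dist}(b(\theta),\Omega)\ge c_1(\theta-\theta^*).\tag{3}$$

Since $\phi$ is computable, distances to $\Omega$ can be approximated. By (3), scanning a grid then finds a rational $\theta_0\in[\theta^*-1/n,\theta^*]$ in time polynomial in $n$.

Fix a positive rational $\varrho\le\min\{\theta^*,1-\theta^*\}/10$. A cell with *signal* $z\in[-5,5]$ will have attenuation $b(\theta_0+\varrho z)$. If $Z(k)$ is the sum of the signals of all agents, then

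$$S(k)=b\big(\theta_0+\varrho Z(k)/n\big).\tag{4}$$

*Step 2: the fleet.* Number the variable–clause incidences $e=1,\dots,3M$. Let $\Pi$ be the set of primes in $(6M,12M]$, so $|\Pi|=\Theta(M/\ln M)$. For $p\in\Pi$, define the $2p$-periodic sequence

$$w_{p,e}(t)=(-1)^t\cos(2\pi et/p).$$

For each $p\in\Pi$, create one agent per variable and one per clause. A *label* of a variable agent is a truth value. A label of a clause agent is one of the seven assignments satisfying that clause. In both cases a label gives a bit $y_e$ to each incidence of the agent.

The agent's graph has a depot with signal $1$ and, for each label, a separate directed cycle of length $2p$. An edge leads from the depot to position $0$ of each cycle. The signal at position $t$ is

$$\sum_e y_ew_{p,e}(t)\ \ \text{for a variable agent},\qquad-\sum_e y_ew_{p,e}(t)\ \ \text{for a clause agent}.$$

All moves are free. Take $\kappa=168M+1$. There are at most $\kappa^2$ agents so far. Add one-cell agents with signal $0$ until $n=\kappa^r$.

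To obtain rational data, replace each $w_{p,e}(t)$ by a rational in $[-1,1]$ within $1/n$ of it, the same for both agents of $e$. This changes $Z(k)$ by at most $5$.

If the formula is satisfiable, let all variable and clause agents leave at once, with labels taken from one satisfying assignment. Their signals cancel exactly. By (4), $J^*<\infty$.

*Step 3: inconsistent labels cause a peak.* Consider any plan. Let $U_p$ be the number of agents of prime $p$ that never leave their depots. An incidence is *disputed* for $p$ if both its agents leave and their labels give it different bits. Call $p$ *good* if $U_p<\delta M/10$ and fewer than $\delta M/2$ incidences are disputed.

If $p$ is good, the labels of its variable agents extend to an assignment that violates fewer than $5U_p+\delta M/2<\delta M$ clauses. Thus a far formula has no good prime in any plan.

Suppose that no prime is good. For large $k$, up to the error of $5$,

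$$Z(k)=\sum_{p\in\Pi}\big(U_p+(-1)^kW_p(k)\big),\qquad W_p(k)=\sum_{e=1}^{3M}\operatorname{Re}\big(z_{p,e}\exp(2\pi\mathrm i\,ek/p)\big).$$

The complex coefficients $z_{p,e}$ depend on the labels and departure times. At a disputed incidence exactly one agent contributes, so $|z_{p,e}|=1$ whatever the departure times are.

Since $3M<p/2$, the terms of $W_p$ have mean zero and are mutually orthogonal. If at least $\delta M/2$ incidences are disputed, the mean square of $W_p$ is at least $\delta M/4$. Otherwise $U_p\ge\delta M/10$. In either case, for large $M$,

$$U_p+\max W_p-\min W_p\ge\tfrac12\sqrt{\delta M}.$$

By the Chinese remainder theorem, the parity of $k$ and its residues modulo the primes in $\Pi$ can be prescribed independently. The expression for $Z(k)$ therefore takes each of the values

$$\sum_p(U_p+\max W_p),\qquad\sum_p(U_p-\min W_p)$$

infinitely often. One of them is at least $|\Pi|\sqrt{\delta M}/4$. By (3) and (4), for infinitely many $k$,

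$$\operatorname{dist}(S(k),\Omega)\ge\frac{c_1}{n}\Big[\varrho\Big(\frac{|\Pi|\sqrt{\delta M}}4-5\Big)-1\Big]>\frac{c\,\kappa^{3/2}}{n\ln\kappa}=:\varepsilon,$$

where $c>0$ depends only on $\phi$. Hence $J_\varepsilon=\infty$.

For a satisfiable formula, a plan of accuracy $\varepsilon$ must therefore have a good prime. For a far formula, no plan has one. Goodness can be read off from the plan in polynomial time. □

### 4.2 Every nonconvex channel cost is hard

Suppose every cell carries a bit $y$ and has attenuation $b^y$. If a fraction $\theta$ of the agents show bit $1$, then $S=b(\theta):=(1-\theta)b^0+\theta b^1$, and a fraction $2\theta(1-\theta)$ of the ordered pairs of agents disagree. The next lemma shows that any nonconvex cost can be made to charge for this disagreement.

**Lemma 3.** *Let $\phi$ be regular and nonconvex, and let $0<\eta<1/2$. There are rational points $b^0,b^1\in\Omega$, rational numbers $\phi_y\ge\phi(b^y)$ for $y=0,1$, and constants $c>0$, $\varepsilon\in(0,1)$ such that, for all $\theta\in[0,1]$,*

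$$\phi_\varepsilon(b(\theta))\ge(1-\theta)\phi_0+\theta\phi_1+2\varepsilon+c\,[2\theta(1-\theta)-\eta].\tag{5}$$

In this subsection $\phi_0$ and $\phi_1$ always denote these two numbers.

**Proof.** The function $\phi$ is lower semicontinuous. Take a segment with endpoints in $\Omega$ on which $\phi$ exceeds its chord somewhere. The set where it does so is relatively open. Let $a^0,a^1$ be the endpoints of one of its components. At these points $\phi$ is at most the original chord, so they lie in $\Omega$, and

$$E(\theta)=\phi\big((1-\theta)a^0+\theta a^1\big)-(1-\theta)\phi(a^0)-\theta\phi(a^1)$$

is positive on $(0,1)$ and zero at both ends.

On the compact set where $2\theta(1-\theta)\ge\eta$, lower semicontinuity gives $E\ge c$ for some $c>0$. Consequently,

$$E(\theta)>c\,[2\theta(1-\theta)-\eta]\qquad\text{for all }\theta\in[0,1].\tag{6}$$

Choose rational points $b^y_m\in\Omega$ tending to $a^y$, and rationals $\phi_{y,m}\in[\phi(b^y_m),\phi(b^y_m)+1/m]$. Put $\varepsilon=1/m$. Suppose (5) fails for every $m\ge2$. Then there are $\theta_m\in[0,1]$ and $S_m\in\Omega$, with $S_m$ within $1/m$ of $(1-\theta_m)b^0_m+\theta_mb^1_m$, such that $\phi(S_m)$ is below the right side of (5). Along a convergent subsequence, closedness of $\Omega$ and continuity of $\phi$ on $\Omega$ contradict (6). □

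Making the agents agree amounts to finding one binary word that is close to a word of each graph. If the word simply listed an assignment, a clause agent could conceal a violation by changing one bit. We need an encoding in which misreading any one variable forces disagreement on a constant fraction of the word, and which a small graph can read.

The construction below evaluates a multilinear extension one variable at a time, as in the sum-check protocol [16]. Tensor codes are used for low-memory decoding in [17], with randomized decoders. Here the guarantee must hold along every path.

**Lemma 4.** *Let $d\ge1$. Let $F$ be a field of characteristic two with $2d\le|F|<4d$, and put $T_0=|F|^{d+1}$. There are sets $L_z(v)\subseteq\{0,1\}^{T_0}$, for $z\in\{0,1\}^d$ and $v\in\{0,1\}$, with the following properties.*

*(a) For every map $X:\{0,1\}^d\to\{0,1\}$, some word belongs to $L_z(X(z))$ for all $z$.*

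*(b) Every word of $L_z(0)$ is at distance at least $T_0/4$ from every word of $L_z(1)$.*

*(c) $L_z(v)$ is the set of words read along the paths through a graph with $T_0$ layers. Each layer has at most $|F|^{2d}$ vertices, labelled by bits. The graph can be built in time $|F|^{O(d)}$.*

**Proof.** Consider the tree whose nodes are the tuples $(y_1,\dots,y_h)\in F^h$, $0\le h\le d$. Call an $F$-valued function $V$ on its nodes *$(z,v)$-consistent* if:

- its value at the root is $v$;
- for each node $(y_1,\dots,y_{h-1})$ with $h\le d$, the map $t\mapsto V(y_1,\dots,y_{h-1},t)$ is a polynomial of degree at most one;
- this polynomial takes the value $V(y_1,\dots,y_{h-1})$ at $t=z_h$.

Index the positions of a word by $(y_1,\dots,y_d,y)\in F^{d+1}$, in lexicographic order. The word of $V$ has the bit $\operatorname{tr}\big(y\,V(y_1,\dots,y_d)\big)$ at this position, where $\operatorname{tr}:F\to\{0,1\}$ is the field trace. Let $L_z(v)$ consist of the words of all $(z,v)$-consistent functions.

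For (a), let $\tilde X:F^d\to F$ be the multilinear extension of $X$. The function

$$V(y_1,\dots,y_h)=\tilde X(y_1,\dots,y_h,z_{h+1},\dots,z_d)$$

is $(z,X(z))$-consistent. Its values at the leaves, and hence its word, do not depend on $z$.

For (b), take a $(z,0)$-consistent and a $(z,1)$-consistent function. They differ at the root. If they differ at an internal node, their polynomials at that node differ, so they differ at all but at most one of its children. They therefore differ on a fraction at least $(1-1/|F|)^d\ge1/2$ of the leaves. At each such leaf, exactly half of the $|F|$ trace bits differ.

For (c), a vertex in layer $(y_1,\dots,y_d,y)$ is a tuple $(P_1,\dots,P_d)$ of polynomials of degree at most one satisfying

$$P_1(z_1)=v,\qquad P_{h+1}(z_{h+1})=P_h(y_h)\quad(h<d).$$

Its label is $\operatorname{tr}(yP_d(y_d))$. Join vertices in consecutive layers if they have the same $P_h$ for every $h$ at which the two positions share the prefix $(y_1,\dots,y_{h-1})$. Positions with a given prefix are consecutive, so a path through all layers selects exactly one polynomial for each internal node. These selections are precisely the consistent functions. □

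**Proof of Theorem 1(iii).** Apply Lemma 3 with $\eta=\delta/256$. Fix integers $B\ge\max\{\phi_0,\phi_1\}$ and $R\ge2(B+1)/\delta$.

*Step 1: the fleet.* Index the variables of the formula by distinct elements of $\{0,1\}^d$, with $d=\lceil\log_2M\rceil$, and apply Lemma 4. For a clause on variables $z^1,z^2,z^3$, form the set

$$\bigcup_{(v_1,v_2,v_3)\text{ satisfying the clause}}L_{z^1}(v_1)\cap L_{z^2}(v_2)\cap L_{z^3}(v_3).\tag{7}$$

It is read by a layered graph of width at most $7|F|^{6d}$. For each intersection, take the product of three graphs and keep the triples with equal labels. Then take the disjoint union.

Agents may leave their depots at different times, so we add a clock. Put $T=8T_0-1$. Since $T+1$ is a power of two, there is a maximal-length shift-register sequence of period $T$. Any two of its distinct cyclic shifts differ in exactly $4T_0$ positions per period [18], and it can be found in time polynomial in $T$.

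Number the layers for (7) by $0,\dots,T_0-1$. Append one-cell layers $T_0,\dots,T-1$, labelled by the corresponding bits of the clock sequence. Join each new cell to all cells of the preceding layer, by edges directed forward, and join layer $T-1$ to all cells of layer $0$. Add a depot labelled $0$, with a self-loop and edges to all cells of layer $0$.

A cell labelled $y$ has attenuation $b^y$, and every move out of it has $g_j=B-\phi_y$. Waiting at the depot costs an additional $R$. All these costs are bounded by a constant.

Each graph has at most $\kappa=1+7T|F|^{6d}=M^{O(\log\log M)}$ cells. Create $\kappa^r$ agents per clause. Then $n=M\kappa^r$, and the construction takes time $M^{O(\log\log M)}$.

*Step 2: satisfiable formulas.* Apply Lemma 4(a) to a satisfying assignment. The resulting word belongs to (7) for every clause. All agents can leave together and show this word, followed by the clock bits, forever. They always agree, so $J^*\le B$.

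*Step 3: cheap plans nearly agree.* Let $\operatorname{dis}(k)$ be the fraction of ordered pairs of agents that show different bits at time $k$. By (5), the $k$th term of $J_\varepsilon$ is at least

$$B+2\varepsilon+c\,(\operatorname{dis}(k)-\eta).$$

It is also at least $R$ times the fraction of waiting agents. Hence every plan with $J_\varepsilon\le B+\varepsilon$ has two properties:

$$\text{at most }\delta n/2\text{ agents wait forever},\qquad\limsup_{K\to\infty}\frac1K\sum_{k<K}\operatorname{dis}(k)<\eta.\tag{8}$$

*Step 4: far formulas exclude (8).* Suppose the formula is far and the first property in (8) holds. Call the agents that leave their depots *active*.

Fix an active agent $j$ and one of its laps through layers $0,\dots,T-1$, taken after all active agents have left. Let $w$ be its word on the first $T_0$ layers. Define $X(z)=1$ if $w$ is at distance less than $T_0/8$ from $L_z(1)$, and $X(z)=0$ otherwise. By this definition and Lemma 4(b),

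$$\operatorname{dist}\big(w,L_z(1-X(z))\big)\ge T_0/8\qquad\text{for every }z.\tag{9}$$

The assignment $X$ violates at least $\delta M$ clauses. Thus at least $\delta n/2$ active agents $j'$ belong to violated clauses. There are two cases for such an agent.

- If $j'$ is in the same layer as $j$, its word during this lap belongs to (7). It therefore belongs to $L_z(1-X(z))$ for some variable $z$ of its clause. By (9), the two agents disagree at least $T_0/8$ times.
- If $j'$ is in a different layer, the two agents follow distinct shifts of the clock. Each departs from its shift at most $T_0$ times in $T$ steps. They disagree at least $4T_0-2T_0$ times.

In both cases they disagree on at least $1/64$ of the lap. This holds for every late lap of each of the at least $n/2$ active agents $j$. Therefore

$$\liminf_{K\to\infty}\frac1K\sum_{k<K}\operatorname{dis}(k)\ge\frac12\cdot\frac\delta2\cdot\frac1{64}=\eta,$$

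so (8) fails.

*Step 5: conclusion.* A plan of accuracy $\varepsilon$ satisfies (8) if the formula is satisfiable, and no plan does if it is far. Condition (8) can be checked in time polynomial in the length of the returned plan. Indeed, disagreement can be averaged pair by pair, over the product of the two periods. A polynomial-time algorithm of accuracy $\varepsilon$ would thus solve an NP-hard problem in time $M^{O(\log\log M)}$. □

The difficulty is caused by motion. To place the agents for a single step, one can try every point of a fine net for $S$, solve a linear program, and apply Lemma 2. For fixed $q$, this needs no convexity.

**Corollary 2.** *Consider one loop with Rayleigh fading, $H(z)=\exp(-e^z)$, and $\beta>0$. Suppose the power $\mu$ is fixed, decoding is by a threshold, and the sensor transmits exactly when its packet is decodable. If the delivery probability at $S=0$ exceeds $\max\{s_1,1/e\}$, the conclusion of Theorem 1(iii) holds.*

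**Proof.** The delivery probability is $a(S)=\exp(-\xi e^{\beta S})$ for some $\xi\in(0,1)$. The cost is $\phi=\mu a$ on the nondegenerate closed interval $\Omega=\{S\in[0,1]:a(S)\ge s_1\}$, so it is regular. It is not convex, because $a''(0)=\beta^2\xi(\xi-1)e^{-\xi}<0$. □

## 5. An illustrative example

One hundred vehicles shuttle between a clear cell, with $\sigma=0$, and an obstructing cell, with $\sigma=1$. After leaving its depot, a vehicle changes cell at every step, at no cost. The depot has $\sigma=0$, and waiting there has $g_j=1$. The joint transition graph has $3^{100}$ vertices.

There is one Rayleigh link, with $\beta=\ln4$ and $s_1=0.29$. A packet is decoded when $\mu e^{\gamma}\ge0.1$. The policy of Corollary 2 with $\mu=1$ gives

$$\phi^{\rm pre}(S)=\exp(-0.1\cdot4^S).$$

Under joint design without a peak limit, (1) requires $a\ge s_1$ and $\mu\ge0.1\cdot4^S/\ln(1/s_1)$. Both bounds can be attained together, so

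$$\phi^{\rm co}(S)=\frac{0.1\,s_1}{\ln(1/s_1)}\,4^S.$$

Both functions have slope less than one in absolute value, so no vehicle gains by waiting forever. If a fraction $\theta$ of the vehicles obstruct at even times, then $S(k)$ alternates between $\theta$ and $1-\theta$.

| Plan | Pre-designed policy | Joint design |
|---|---|---|
| Convoy, $\theta\in\{0,1\}$ | **0.788** | 0.0586 |
| Staggered, $\theta=1/2$ | 0.819 | **0.0469** |

The convex cost $\phi^{\rm co}$ is minimized by keeping the shadowing constant, which is the aim of Algorithm 1. The concave cost $\phi^{\rm pre}$ is minimized by moving in unison. Unison is easy for these identical shuttles. Section 4.2 shows that it is hard to arrange, even approximately, on general route graphs.

## 6. Conclusion

Under additive shadowing, separate motion constraints and the ability to wait at a depot, convexity of a regular, computable channel cost decides whether large fleets can be routed efficiently, subject to the stated complexity assumption. The attainable accuracy in the constrained convex case has been determined up to a logarithmic factor. On collision channels with independent log-concave fading and log-concave decoding, designing the transmissions together with the routes places the problem on the tractable side.

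The guarantees are informative when $n$ is large compared with $\sqrt q\,\kappa^{3/2}$. The model omits collision avoidance between agents, and the hard instances use general graphs and attenuation maps. It remains open whether planar layouts are easier, whether the factor $\ln\kappa$ can be closed, and whether $\mathrm P\ne\mathrm{NP}$ suffices in Theorem 1(iii).
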